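\documentclass[5p]{elsarticle}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{proof}{Proof}
\newcommand{\BB}{\mathcal{B}^{[2]}}

\begin{document}

\title{A Short Proof for the Aurora--Mehta Facets of the QAP-Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The QAP-polytope $\BB$ has one vertex for each permutation matrix, obtained by multiplying its
entries in pairs. Aurora and Mehta found an exponentially large family of facets of this polytope.
We give a short, self-contained proof of their theorem. It rests on one observation: if an affine
function on $\BB$ is summed with signs over the six ways of arranging three images of a permutation,
then the result does not depend on the other images. Two applications of this fact replace the
analysis of transposition graphs and the separate treatment of several classes of vertices.
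The same two steps also establish the other family of facets that they found.
\end{abstract}

\maketitle

\section{Introduction}

Let $P_\sigma$ be the matrix of a permutation $\sigma\in S_n$, and let $P^{[2]}_\sigma$ be the
$n^2\times n^2$ matrix whose $(ij,kl)$ entry is $(P_\sigma)_{ij}(P_\sigma)_{kl}$. This entry is $1$
if $\sigma(i)=j$ and $\sigma(k)=l$, and $0$ otherwise. The convex hull $\BB$ of the $P^{[2]}_\sigma$
is known as the {\em second-order Birkhoff polytope}. It is also called the {\em QAP-polytope},
because the quadratic assignment problem asks for the minimum of a linear function over it.

The first large class of facets of $\BB$ is due to J\"unger and Kaibel \cite{JK}. Aurora and Mehta
\cite{AM} found another, and Aurora and Tiwary \cite{AT} a further one. The main theorem of
\cite{AM}, Theorem~17 there, states that for $n\geq 6$ and $3\leq m\leq n-3$ the inequality
\begin{equation}\label{main}
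\sum_{r=1}^m Y_{i_rj_r,kl}\leq Y_{kl,kl}+\sum_{r<s}Y_{i_rj_r,i_sj_s}
\end{equation}
defines a facet. Here $i_1,\dots,i_m,k$ are distinct, and so are $j_1,\dots,j_m,l$.
(In \cite{AM} the sum over unordered pairs is written $\sum_{r\neq s}$.)

We will prove this for $n\geq 6$ and all $3\leq m\leq n-1$, assuming no earlier result about $\BB$.
The tool is Lemma~\ref{three}, which compares two permutations that agree at three indices, however
much they differ elsewhere. On the way we will obtain the other new family of \cite{AM}.
We close by describing what the argument takes from the earlier proofs and what it removes.

\section{Affine Functions on $\BB$}

For an affine function $g$ of the matrix $Y$ we abbreviate $g(P^{[2]}_\sigma)$ to $g(\sigma)$.
Facets will be recognized by the usual criterion.

\begin{lemma}\label{crit}
Let $f$ be an affine function that is non-negative and not identically zero on $\BB$, and let
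$S=\{\sigma\mid f(\sigma)=0\}$. If every affine function vanishing on $S$ equals a constant
multiple of $f$ on $S_n$, then $f\geq 0$ defines a facet.
\end{lemma}

\begin{proof}
The face $f=0$ is not all of $\BB$, so it lies in a facet, defined by $g\geq 0$, say.
Then $g=cf$ on $\BB$ with $c\neq 0$, so the two faces coincide. $\Box$
\end{proof}

Let $A\subset[n]$ have three elements. The {\em $A$-variants} of $\sigma$ are the five permutations,
other than $\sigma$, that agree with $\sigma$ outside $A$.

\begin{lemma}\label{three}
Suppose that $\sigma$ and $\tau$ agree on $A$, and that an affine function $g$ vanishes on the
$A$-variants of both. Then $g(\sigma)=g(\tau)$.
\end{lemma}

\begin{proof}
It is enough to show that every affine function $g$ satisfies
\begin{equation}\label{alt}
\sum_{\pi}\mathrm{sign}(\pi)\,g(\sigma\pi)=\sum_{\pi}\mathrm{sign}(\pi)\,g(\tau\pi),
\end{equation}
where $\pi$ runs over the six permutations of $A$. For constant $g$ both sides are zero, so by
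linearity let $g=Y_{ij,kl}$. If $i,k\in A$, then the sums agree term by term. Otherwise $A$ has two
elements outside $\{i,k\}$. Exchanging their images preserves $g$ and reverses the sign, so both
sums are zero. $\Box$
\end{proof}

\section{Two Families of Facets of $\BB$}

Fix a set of pairs $E\subseteq[n-1]\times[n-1]$ and consider the inequality $f(Y)\geq 0$, where
\[
f(Y)=Y_{nn,nn}-\sum_{e\in E}Y_{e,nn}+\sum_{\{e,e'\}\in\binom{E}{2}}Y_{e,e'}.
\]
Relabeling the indices and, independently, the images is a symmetry of $\BB$. Up to this symmetry,
both of our families have this form.

Let $t(\sigma)$ be the number of pairs $(i,\sigma(i))$ that lie in $E$. Let $z(\sigma)$ be $1$ if
$\sigma(n)=n$ and $0$ otherwise, and put $h=t-z$. On $S_n$ we have
\[
f=z-tz+\binom{t}{2}=\frac{h(h-1)}{2}.
\]
Hence $f\geq 0$ is valid, and it is tight exactly on $S=\{\sigma\mid h(\sigma)\in\{0,1\}\}$.
The least possible value of $h$ is $-1$. The set $T=\{\sigma\mid h(\sigma)=-1\}$ consists of the
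permutations that fix $n$ and avoid $E$, and $f=1$ on $T$.

Throughout this section $g$ is an affine function that vanishes on $S$. For each family we will
show first that $g$ is constant on $T$, and then that $g$ vanishes everywhere if that constant
is zero.

\begin{lemma}\label{local}
Let $(r,s)\in E$. For $\sigma\in T$, the value $g(\sigma)$ depends only on $\sigma^{-1}(s)$ and
$\sigma(r)$.
\end{lemma}

\begin{proof}
Let $a=\sigma^{-1}(s)$, which differs from $r$ and $n$, and let $A=\{a,r,n\}$. Members of $T$ with
the same $\sigma^{-1}(s)$ and $\sigma(r)$ agree on $A$. By Lemma~\ref{three} it suffices to check
that their $A$-variants lie in $S$. Only the indices $a$ and $r$ can contribute to $t$. The variant
that fixes $n$ maps $r$ to $s$, so it has $z=1$ and $t\in\{1,2\}$. Any other variant maps $a$ or $r$
to $n$, so it has $z=0$ and $t\in\{0,1\}$. $\Box$
\end{proof}

We first illustrate the two steps on the smaller family, \cite[Theorem~10]{AM}. This result is not
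used later.

\begin{theorem}\label{small}
Let $n\geq 5$, let $p_1,p_2,k$ be distinct, and let $q_1,q_2,l$ be distinct. Then
\[
Y_{p_1q_1,kl}+Y_{p_2q_2,kl}+Y_{p_1q_2,kl}\leq Y_{kl,kl}+Y_{p_1q_1,p_2q_2}
\]
defines a facet of $\BB$.
\end{theorem}

\begin{proof}
Since $Y_{11,12}=Y_{12,22}=0$ on $\BB$, this is the case $E=\{(1,1),(1,2),(2,2)\}$.
By Lemma~\ref{local} for the pair $(1,2)$, the value of $g$ at $\sigma\in T$ is a function $c(a,b)$
of $a=\sigma^{-1}(2)$ and $b=\sigma(1)$, both of which lie in $\{3,\dots,n-1\}$. For any $a,b$ in
this range, $T$ contains a cycle that maps $a\to 2\to 1\to b$. Applied to these cycles, the same
lemma for $(1,1)$ shows that $c(a,b)$ is independent of $a$, and for $(2,2)$ that it is independent
of $b$. So $g$ is constant on $T$. After subtracting a multiple of $f$, we may assume that $g$
vanishes wherever $h\leq 1$.

Any remaining $\sigma$ fixes $1$ and $2$. Choose $a\notin\{1,2,n,\sigma^{-1}(n)\}$, and let $\tau$
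fix $n$ and agree with $\sigma$ on $A=\{1,2,a\}$. Then $h(\tau)=1$, and all $A$-variants of $\sigma$
and $\tau$ have $t\leq 1$. Lemma~\ref{three} gives $g(\sigma)=g(\tau)=0$, and Lemma~\ref{crit}
applies. $\Box$
\end{proof}

We turn to inequality (\ref{main}). From now on $n\geq 6$, $3\leq m\leq n-1$ and
$E=\{(1,1),\dots,(m,m)\}$. Thus $t(\sigma)$ counts the fixed points of $\sigma$ in $[m]$.

\begin{lemma}\label{const}
The function $g$ is constant on $T$.
\end{lemma}

\begin{proof}
Let $r,s,u$ be $1,2,3$ in any order. By Lemma~\ref{local}, $g$ has a common value $[a,r,b]$ on the
members of $T$ that map $a\to r\to b$. Below, $a,b\in[n-1]$, and dots in a cycle stand for all
elements of $[n-1]$ not otherwise shown. As $n\geq 6$, each displayed permutation fixes only $n$,
and so lies in $T$.

For $a,b\notin\{r,s\}$ consider
\[
(a\;r\;s\;b\,\cdots)\ \text{ if }a\neq b,\qquad (a\;r\;s)(\cdots)\ \text{ if }a=b.
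\]
This permutation shows that $[a,r,s]=[r,s,b]$. So both sides equal a number $c_{rs}$ that depends on
neither $a$ nor $b$. In particular, $c_{rs}=[r,s,u]=c_{su}$.

For $a,b\notin\{1,2,3\}$ consider
\[
(a\;u\;b\;r\;s\,\cdots)\ \text{ if }a\neq b,\qquad (a\;u)(r\;s\,\cdots)\ \text{ if }a=b.
\]
Here $s$ is not mapped to $r$, so $[a,u,b]=c_{rs}$. By symmetry, $[a,u,b]=c_{sr}$ as well.
Therefore all six numbers $c_{rs}$ equal one constant $c$.

Now let $\sigma\in T$. A set of three elements is not a union of $2$-cycles, so some
$u\in\{1,2,3\}$ does not form a $2$-cycle of $\sigma$ with either of the other two. The path
$\sigma^{-1}(u)\to u\to\sigma(u)$ is covered by the first computation if one of its ends lies in
$\{1,2,3\}$, and by the second if neither does. Hence $g(\sigma)=c$. $\Box$
\end{proof}

\begin{lemma}\label{descent}
If $g$ vanishes on $T$, then it vanishes on $S_n$.
\end{lemma}

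\begin{proof}
We show that $g(\sigma)=0$ by induction on $h(\sigma)$. This is given for $h(\sigma)\leq 1$. Let
$h(\sigma)\geq 2$, and let $r,s$ be two fixed points of $\sigma$ in $[m]$. At least two indices lie
outside $\{r,s,n,\sigma^{-1}(n)\}$. Choose one of them, $a$, which if possible is not a fixed point
in $[m]$. Put $A=\{r,s,a\}$.

Let $\tau$ agree with $\sigma$ on $A$, fix $n$, and fix none of the other $n-4\geq 2$ indices.
Such a $\tau$ exists because $\sigma(a)\neq n$, and because swapping the images of an unwanted fixed
point and of another of these indices removes that fixed point and creates none.

If $a$ is not a fixed point in $[m]$, then $h(\tau)=1$. If it is, then $h(\tau)=2$, while
$t(\sigma)\geq 4$ by the choice of $a$. In either case $h(\tau)<h(\sigma)$. Passing from $\sigma$ or
$\tau$ to an $A$-variant also lowers $h$: it moves $r$ or $s$, creates no fixed point, and leaves $z$
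unchanged. So by induction $g$ vanishes on $\tau$ and on all these variants, and Lemma~\ref{three}
gives $g(\sigma)=g(\tau)=0$. $\Box$
\end{proof}

\begin{theorem}\label{big}
For $n\geq 6$ and $3\leq m\leq n-1$, inequality (\ref{main}) defines a facet of $\BB$.
\end{theorem}

\begin{proof}
On the non-empty set $T$ we have $f=1$ and, by Lemma~\ref{const}, $g=c$ for some constant $c$.
Lemma~\ref{descent}, applied to $g-cf$, gives $g=cf$ on $S_n$. Lemma~\ref{crit} completes the
proof. $\Box$
\end{proof}

\subsection{Previously Known Proofs}

Inequality (\ref{main}) has the form of one of Padberg's cut inequalities for the Boolean quadric
polytope \cite{Pad}. The closest work on $\BB$ is \cite{AM}, and our comparison is with that version;
see also the later paper \cite{AM18}. The theorem is quoted in \cite{AT} without the bound
$m\leq n-3$, so we do not claim the wider range as new.

Several ingredients come from \cite{AM}. When $\sigma$ and $\tau$ differ by one transposition,
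(\ref{alt}) is the twelve-term identity of \cite[Lemma~7]{AM}, which is also used in \cite{AT}.
Iterating that identity gives (\ref{alt}) in general. Its six-term analogue for linear assignment
costs is well known; see, e.g., \cite{CDW}. The plan of reducing all vertices to $T$ is also that of
\cite{AM}, and our choices of the triple $A$ occur in Lemmas~11 and~13 there.

The simplification comes from rearranging everything outside $A$ in one step. In \cite{AM} the set
$T$ is shown to be connected under transpositions, and a relation is then needed for each edge
(Lemmas~9 and~11 there). Here Lemma~\ref{local} reduces the question to the neighbors of $1,2,3$,
whatever $m$ and $n$ are. The vertices with $h\geq 2$ are divided in \cite{AM} into four kinds, with
further subcases (Lemmas~13--15 there). Here one choice of $\tau$ in Lemma~\ref{descent} treats
them all.

This also avoids a difficulty for small $m$. For an edge that swaps the images of $x$ and $y$, the
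proof of \cite[Lemma~11]{AM} needs an $r\in[m]$ outside $\{x,y,\sigma(x),\sigma(y)\}$. For $m=3,4$
there may be none, as $\sigma=(1\;3)(2\;4)$ with $x=1$ and $y=2$ shows. Lemma~\ref{const} covers
these values together with the rest.

\end{document}
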